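# What quantifier-free induction proves about concatenation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which monoids embed into models of quantifier-free induction for lists over an unconstrained sort of elements. This yields finite axiomatizations of the provable universal sentences in the empty list and concatenation. Ordinary induction proves exactly those that hold in all left cancellative monoids without non-trivial units, and simultaneous big-step induction proves no more. A reversal function adds exactly right cancellation to induction on one variable. In the presence of right cancellation, simultaneous induction adds exactly Tarski's editor axiom. In all these cases provability is undecidable. We also show that quantifier-free induction for lists with concatenation is not finitely axiomatizable, that it cannot be axiomatized by case analysis and universal sentences, and that its one-variable big-step variants are ordered by divisibility.

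## 1 Introduction

Several methods of automated inductive theorem proving are bounded in strength by weak induction schemata [4, 6]. An algebraic description of such a schema is therefore useful, because it turns the search for an unprovability proof into the search for an algebraic counterexample. For natural numbers such descriptions are classical. Shoenfield [11] showed that, over the defining axioms of successor, predecessor and addition, quantifier-free induction is equivalent to case analysis, associativity, commutativity and cancellation. Shepherdson [10] described the models of quantifier-free induction with multiplication and order in terms of real closed fields.

Much less is known for lists. Hetzl and Vierling [5] used transfinite sequences to show that quantifier-free big-step induction does not prove right cancellation of concatenation, and they conjectured the same for simultaneous induction. They also separated different step sizes, in a language with an uninterpreted predicate. Weiser [12] asks whether axiomatizations like Shoenfield's exist for other inductive datatypes. Hetzl and Weiser [6] point to the lack of an algebraic background theory as an obstacle.

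The model in [5] is one particular monoid. In this article we ask *which monoids occur inside the models of quantifier-free list induction*. Equivalently, we ask which universal sentences in the empty list and concatenation are provable, when proofs may use the whole language of lists.

After the preliminaries in Section 2, we answer this question in Section 3 for the quantifier-free schemata of [5], with and without reversal. Three classes of monoids arise, and each has a short list of axioms. The answer shows an unexpected interaction. Simultaneous induction proves no new sentence of this kind on its own, but together with right cancellation it amounts to the editor axiom of the theory of concatenation [3]. As consequences we obtain the conjecture mentioned above, the unprovability of $X\frown X=Y\frown Y\to X=Y$ even in the strongest theory considered, and the undecidability of provability.

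In Section 4 we show that the induction schema itself has no axiomatization of Shoenfield's kind. The same construction determines all implications between step sizes for one induction variable in the language of concatenation.

We take from [5] the idea of starting non-standard lists with infinitely many distinct letters and comparing a distant tail with a standard list. We combine it with free products, which allow an arbitrary left cancellative monoid without non-trivial units to be placed behind these letters.

## 2 Preliminaries

### 2.1 Lists and induction

We work in classical first-order logic with equality, with a sort of elements and a sort of lists. The language $\mathcal L_1$ consists of $\mathit{nil}$, $\mathit{cons}$ and $\frown$. As in [5], the theory $T_1$ has the axioms
$$\mathit{nil}\ne \mathit{cons}(x,X),\qquad \mathit{cons}(x,X)=\mathit{cons}(y,Y)\to x=y\wedge X=Y,$$
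$$\mathit{nil}\frown Y=Y,\qquad \mathit{cons}(x,X)\frown Y=\mathit{cons}(x,X\frown Y).$$
The language $\mathcal L_2$ adds a symbol $\mathit{rev}$, and $T_2$ extends $T_1$ by
$$\mathit{rev}(\mathit{nil})=\mathit{nil},\qquad \mathit{rev}(\mathit{cons}(x,X))=\mathit{rev}(X)\frown \mathit{cons}(x,\mathit{nil}).$$
We usually write $1$ for $\mathit{nil}$ and use juxtaposition for both $\mathit{cons}$ and $\frown$. Case analysis and right cancellation are the universal closures of
$$\mathrm{CA}:\ X=1\vee\exists x\,\exists Y\;X=xY,\qquad\qquad \mathrm{RC}:\ YX=ZX\to Y=Z.$$

**Definition 2.1** ([5]). Let $\varphi(X_1,\dots,X_m)$ be a quantifier-free formula, possibly with parameters, and let $p_1,\dots,p_m\ge1$. The *induction axiom* for $\varphi$ with steps $p_1,\dots,p_m$ states, for all values of the parameters, that $\forall\vec X\,\varphi$ follows from two premises:

* $\varphi(\vec X)$ holds whenever some $X_i$ has the form $x_1\cdots x_j\,\mathit{nil}$ with $j<p_i$;
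* $\varphi(\vec X)$ implies $\varphi(w_1X_1,\dots,w_mX_m)$ whenever each $w_i$ is a string of $p_i$ elements.

The schema $\mathrm{MIND}$ consists of all these axioms. The schema $\mathrm{DIND}$ consists of those with $m=2$ and $p_1=p_2=1$, and $\mathrm{IND}_p$ of those with $m=1$ and $p_1=p$. We put $\mathrm{IND}=\mathrm{IND}_1$ and $\mathrm{BIND}=\bigcup_p\mathrm{IND}_p$. A schema added to $T_i$ ranges over the quantifier-free formulas of $\mathcal L_i$.

A *concatenation sentence* is a universal sentence whose terms are built from list variables, $\mathit{nil}$ and $\frown$.

### 2.2 Monoids

A monoid $S$ is *conical* if $xy=1$ implies $x=y=1$. For left cancellative monoids this means that $1$ is the only unit. The monoid is *equidivisible* [7] if it satisfies the editor axiom
$$xy=zw\ \to\ \exists v\,\big((z=xv\wedge y=vw)\vee(x=zv\wedge w=vy)\big).$$
This condition is left-right symmetric.

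We write $x\le y$ for $y\in xS$. On a left cancellative conical monoid this is a partial order. Such a monoid is equidivisible if and only if any two elements with a common right multiple are comparable.

An *involution* is a map $x\mapsto\bar x$ with $\bar{\bar x}=x$ and $\overline{xy}=\bar y\bar x$. A left cancellative monoid with an involution is cancellative.

Every element of a free product of monoids $G*H$ has a unique normal form. It is a product of *syllables* taken alternately from $G\setminus\{1\}$ and $H\setminus\{1\}$. In particular, every element has a unique *$G$-decomposition* $d\sigma$, where $d\in G$ and $\sigma$ does not begin with a syllable from $G$. For $g\in G$, the $G$-decomposition of $gd\sigma$ is $(gd)\sigma$. Hence a free product of left cancellative monoids is left cancellative.

We also use the critical pair criterion for string rewriting [2]. If a system terminates and all overlaps of left-hand sides are joinable, then each element of the monoid it presents is represented by exactly one irreducible word.

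### 2.3 Monoids as list structures

**Definition 2.2.** A *list monoid* is a left cancellative monoid $M$ with a non-empty set $A\subseteq M$ of *letters* such that $M\setminus\{1\}$ is the disjoint union of the sets $aM$, $a\in A$.

Interpreting the elements as $A$ and putting $\mathit{cons}(a,X)=aX$ turns a list monoid into a model of $T_1+\mathrm{CA}$. An involution that fixes the letters expands it to a model of $T_2$.

The letters freely generate a submonoid $A^*$, whose members we call *standard*. For every $k$, a non-standard $X$ has a unique factorization $X=w\,(X{\uparrow}k)$ with $w\in A^k$.

**Lemma 2.3.** *Suppose that the premises of the axiom for $\varphi$ with steps $p_1,\dots,p_m$ hold in a list monoid.*

1. *$\varphi$ holds for every tuple with a standard entry.*
2. *If $U_1,\dots,U_m$ are non-standard and $\varphi(U_1{\uparrow}kp_1,\dots,U_m{\uparrow}kp_m)$ holds for some $k$, then $\varphi(\vec U)$ holds.*

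*Proof.* For (1), use induction on the length of a standard entry. If the first premise does not apply to $\vec U$, then $U_i=w_iU_i'$ with $w_i\in A^{p_i}$ for all $i$. The induction hypothesis gives $\varphi(\vec U')$, and the second premise gives $\varphi(\vec U)$. For (2), apply the second premise $k$ times. ∎

## 3 The monoids of quantifier-free induction

We first collect what can be proved. Parts (1) and (2) of the next lemma are standard.

**Lemma 3.1.**

1. *$T_1+\mathrm{IND}$ proves $\mathrm{CA}$ and that the lists form a left cancellative conical monoid.*
2. *$T_2+\mathrm{IND}$ proves $\mathrm{RC}$.*
3. *$T_1+\mathrm{DIND}$ proves $\mathrm{IND}$.*
4. *$T_1+\mathrm{RC}+\mathrm{DIND}$ proves the editor axiom.*

*Proof.* (1) If $X$ violated $\mathrm{CA}$, induction on $Y$ would give $\forall Y\;Y\ne X$. The formulas $X1=X$, $(XY)Z=X(YZ)$ and $XY=XZ\to Y=Z$ follow by induction on $X$. If $XY=1$, then $X=1$ by $\mathrm{CA}$, and hence $Y=1$.

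(2) Induction on $X$ gives $\mathit{rev}(XY)=\mathit{rev}(Y)\mathit{rev}(X)$ and then $\mathit{rev}(\mathit{rev}(X))=X$. So $\mathit{rev}$ is an involution.

(3) To obtain the axiom for $\varphi(X)$, apply double induction to $X=Y\to\varphi(X)$.

(4) Let $XY=ZW$, and consider the formula $UY\ne U'W$ in the variables $U,U'$. It satisfies the second premise of double induction and fails at $(X,Z)$. So the first premise fails, that is, $Y=VW$ or $W=VY$ for some $V$. By $\mathrm{RC}$ we get $Z=XV$ in the first case and $X=ZV$ in the second. ∎

The main result says that, for concatenation sentences, this lemma is exhaustive.

**Theorem 3.2.** *Consider any row of the following table.*

| | weak theory | strong theory | class of monoids |
|---|---|---|---|
| I | $T_1+\mathrm{IND}$ | $T_1+\mathrm{MIND}$ | conical, left cancellative |
| II | $T_1+\mathrm{RC}+\mathrm{IND}$ | $T_2+\mathrm{BIND}$ | conical, cancellative |
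| III | $T_1+\mathrm{RC}+\mathrm{DIND}$ | $T_2+\mathrm{MIND}$ | conical, cancellative, equidivisible |

*The strong theory proves the weak one. The lists of every model of the weak theory form a monoid in the class. Every monoid in the class embeds into the monoid of lists of a model of the strong theory.*

*Consequently, each of the two theories proves a concatenation sentence if and only if it holds in all monoids of the class.*

We now construct the models. Let $F$ be the free group on $A=\{a_0,a_1,\dots\}$, with the involution that fixes every letter. Put
$$q_n=a_0a_1\cdots a_{n-1},\qquad \Lambda=\{wq_n^{-1}\mid w\in A^*,\ n\in\mathbb N\}.$$
Thus $\bar\Lambda$ consists of the elements $\bar q_n^{-1}w$, and $A^*\subseteq\Lambda\cap\bar\Lambda$. Since $q_n^{-1}=a_nq_{n+1}^{-1}$, each member of $\Lambda$ or $\bar\Lambda$ has a representation of the stated form for every sufficiently large $n$.

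**Definition 3.3.** Let $S$ be a left cancellative conical monoid. The set $M(S)\subseteq S*F$ consists of $A^*$ and all products
$$g_0s_1g_1\cdots s_kg_k \tag{1}$$
with $k\ge1$, $s_i\in S\setminus\{1\}$, $g_0\in\Lambda$, $g_k\in\bar\Lambda$, and $g_i\in\bar\Lambda\Lambda$ for $0<i<k$.

Informally, each $s\ne1$ in $S$ becomes a list that begins with $a_0a_1a_2\cdots$ and ends with $\cdots a_2a_1a_0$. The factor $q_n^{-1}$ removes its first $n$ letters.

If an inner factor $g_i$ equals $1$, we can merge $s_i$ and $s_{i+1}$, because $S$ is conical. We therefore assume that the inner factors differ from $1$. The expression (1) is then unique. We call $k$ its *rank* and $g_0$ its *leading factor*. The members of $A^*$ have rank $0$.

**Lemma 3.4.** *$M(S)$ is a list monoid with letters $A$, and it contains $S$. Every involution of $S$ extends to an involution of $M(S)$ that fixes the letters.*

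*Proof.* Closure under products follows from $A^*\Lambda\subseteq\Lambda$ and $\bar\Lambda A^*\subseteq\bar\Lambda$. Left cancellation is inherited from $S*F$, and $S\subseteq M(S)$ since $1\in\Lambda$.

Left multiplication by a letter preserves the rank. An element of positive rank lies in $aM(S)$ if and only if its leading factor lies in $a\Lambda$. So it remains to see that the sets $a\Lambda$ partition $\Lambda$. They cover it because $wq_n^{-1}=wa_nq_{n+1}^{-1}$. They are disjoint because an equation between members of $a\Lambda$ and $b\Lambda$ can be written as $awq_n^{-1}=bw'q_n^{-1}$ with a common $n$.

The involutions of $S$ and $F$ extend to $S*F$, and the extension preserves the form (1). ∎

We will use two observations about an element $X$ of positive rank $k$. Write $X=gs\rho$, where $g=g_0$ and $s=s_1$.

* **(O1)** For every $Y\in M(S)$, the product $XY$ has positive rank and leading factor $g$.
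* **(O2)** For all large $n$ and all $f\in S$, the element $\bar q_nf\rho$ belongs to $M(S)$. Its rank is $k$ if $f\ne1$, and $k-1$ if $f=1$.

The first holds because $S$ is conical. For the second, note that for large $n$ the element $\bar q_ng_1$ lies in $A^*$ if $k=1$, and in $\Lambda$ if $k>1$.

**Lemma 3.5.** *If $S$ is equidivisible, then so is $M(S)$.*

*Proof.* Let $XY=X'Y'$. We show that $X$ and $X'$ are comparable, by induction on the sum of their ranks. If one of them is standard, cancel common first letters until one of them is empty.

Otherwise, by (O1), we have $X=gs\rho$ and $X'=gs'\rho'$ with the same $g$. Comparing the $S$-decompositions in $s\rho Y=s'\rho'Y'$ shows that $s$ and $s'$ have a common right multiple in $S$. By symmetry we may assume $s'=sf$ with $f\in S$. For large $n$, put $u=gs\bar q_n^{-1}\in M(S)$. Then
$$X=u\,(\bar q_n\rho),\qquad X'=u\,(\bar q_nf\rho').$$
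By (O2), the elements in parentheses lie in $M(S)$ and have a smaller sum of ranks. Cancelling $u$ shows that they have a common right multiple. They are therefore comparable, and so are $X$ and $X'$. ∎

Row I requires a substitute for equidivisibility that can be obtained in an extension of any left cancellative conical monoid.

**Definition 3.6.** A monoid $S$ has the *descent property* if, for all $s_1,\dots,s_m\in S$ with $m\geq 1$ and every finite $D\subseteq S$, there are $s_1',\dots,s_m'\in S$, one of which is $1$, such that
$$s_id=s_jd'\iff s_i'd=s_j'd'\qquad\text{for all }i,j\text{ and all }d,d'\in D. \tag{2}$$

**Lemma 3.7.** *Every left cancellative conical monoid embeds into a left cancellative conical monoid with the descent property.*

*Proof.* We first treat one tuple $s_1,\dots,s_m$ of $S$. Renumber it so that $s_1$ is $\le$-minimal among its entries. Let $B=\bigcup_is_iS$ and $\Omega=B\setminus\{s_1\}$. Then $\Omega S\subseteq\Omega$. Indeed, if $x\in B$ and $xd=s_1$, then $s_i\le x\le s_1$ for some $i$, which forces $x=s_1$.

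Take a symbol $[x]$ for each $x\in\Omega$, and let $[s_1]$ denote the empty word. Let $S'$ be the monoid presented by the rules
$$[x][s_1d]\to[xd]\qquad(x\in\Omega,\ d\in S\setminus\{1\}).$$
The left-hand side determines $d$, by left cancellation. The rules shorten words. The only overlaps are $[x][s_1d][s_1d']$, and both reductions lead to $[xdd']$. So $S'$ can be identified with the set of irreducible words.

Each irreducible word is uniquely of the form $[s_1d]W$, where $d\in S$ and $W$ is a word in the symbols $[y]$ with $y\notin s_1S$. Multiplying it on the left by a generator $[x]$ gives the irreducible word $[xd]W$, from which $d$ and $W$ can be recovered. Hence $S'$ is left cancellative. It is conical because no rule produces the empty word.

The equation $[x][s_1d]=[xd]$ holds in $S'$ for all $x\in B$ and $d\in S$. Thus $d\mapsto[s_1d]$ embeds $S$ into $S'$. Under this embedding the elements $s_i'=[s_i]$ satisfy $s_1'=1$ and $s_i'd=[s_id]$. This gives (2) for all $d,d'\in S$.

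Left cancellation and conicality are preserved under unions of chains. Well-order the tuples of $S$ and treat them successively, taking unions at limit stages. Repeat this whole procedure $\omega$ times. Every tuple and every finite set in the union lie in a common stage, so the union has the descent property. ∎

From now on $M=M(S)$, and we consider two settings. In the *plain setting*, $M$ is an $\mathcal L_1$-structure. In the *involutive setting*, $S$ has an involution and $M$ is an $\mathcal L_2$-structure.

**Definition 3.8.** Let $D\subseteq M$ be finite. Two tuples in $M^m$ are *$D$-equivalent* if they satisfy the same equations
$$Y_i\,l=Y_j\,l'\qquad(l,l'\in D) \tag{3}$$
and, in the involutive setting, also the same equations
$$l\,\bar Y_h=l'\,\bar Y_k,\qquad Y_i\,l\,\bar Y_h=Y_j\,l'\,\bar Y_k\qquad(l,l'\in D). \tag{4}$$
We call $M$ *$m$-grounded* if, for every finite $D$, every $m$-tuple is $D$-equivalent to a tuple with a standard entry.

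**Lemma 3.9.** *$M$ is $m$-grounded in each of the following cases:*

1. *$m=1$ or $S$ is equidivisible, in either setting;*
2. *$S$ has the descent property, in the plain setting.*

*Proof.* Fix $D$ and a tuple $y_1,\dots,y_m$.

(1) Let $z_1,\dots,z_r$ be the distinct $\le$-minimal entries of the tuple, and write $y_i=z_{\pi(i)}e_i$ with $e_i\in M$. No two of the $z_j$ have a common right multiple. This is trivial for $m=1$ and follows from Lemma 3.5 otherwise. Hence (3) holds at $\vec y$ if and only if
$$\pi(i)=\pi(j)\quad\text{and}\quad e_il=e_jl'.$$
In the involutive setting, $M$ is cancellative and no two of the $\bar z_j$ have a common left multiple. So the first equation of (4) holds if and only if $\pi(h)=\pi(k)$ and $l\bar e_h=l'\bar e_k$. The second holds if and only if $\pi(i)=\pi(j)$, $\pi(h)=\pi(k)$ and $e_il\bar e_h=e_jl'\bar e_k$.

Distinct letters have no common right multiple either. The same criteria therefore apply to $y_i'=a_{\pi(i)}e_i$, so $\vec y$ and $\vec y\,'$ are $D$-equivalent. If $y_i$ is minimal, then $e_i=1$ and $y_i'$ is standard.

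(2) It suffices to replace a tuple without standard entries by a $D$-equivalent tuple with a smaller sum of ranks. Write $y_i=g_is_i\rho_i$ as in (O1) and (O2), and let $J=\{i\mid g_i=g_1\}$. For $i\in J$ and $l\in D$, let
$$\rho_il=d_{i,l}\,\sigma_{i,l}$$
be the $S$-decomposition. Apply the descent property to $(s_i)_{i\in J}$ and the set of all $d_{i,l}$, obtaining $(s_i')_{i\in J}$.

Choose $n$ large enough for (O2). Then choose a letter $a$ that occurs in no syllable of $q_n$, of an entry $y_i$, or of a member of $D$. Put
$$y_i'=a\,\bar q_n\,s_i'\,\rho_i\quad(i\in J),\qquad y_i'=y_i\quad(i\notin J).$$
Since some $s_i'$ equals $1$, the sum of the ranks decreases.

It remains to compare the equations (3). For $i,j\in J$, the equation $y_il=y_jl'$ holds if and only if $s_id_{i,l}=s_jd_{j,l'}$ and $\sigma_{i,l}=\sigma_{j,l'}$. By (2), this is equivalent to $y_i'l=y_j'l'$. If exactly one of $i,j$ lies in $J$, then the equation fails at $\vec y$ by (O1). It also fails at $\vec y\,'$, because the exponent sums of $a$ on its two sides differ. For $i,j\notin J$ nothing has changed. ∎

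The next step is to show that a distant tail carries a marker that cannot interact with the parameters of a formula. We write $x^+=x$ and $x^-=\bar x$.

**Lemma 3.10.** *Let $b,c$ be distinct letters, let $F'$ be the free group on $A\setminus\{b,c\}$, and let $H=S*F'$. Let $t=u\tau v$, where $u,v\in F'$ and $\tau\in\{bc,(bc)^{-1}\}$. Then the value of a product*
$$h_0\,t^{\varepsilon_1}h_1\cdots t^{\varepsilon_r}h_r\qquad(h_j\in H,\ \varepsilon_j\in\{+,-\})$$
*determines $r$, the signs $\varepsilon_j$ and the factors $h_j$.*

*Proof.* The product equals $\tilde h_0\tau^{\varepsilon_1}\tilde h_1\cdots\tau^{\varepsilon_r}\tilde h_r$, where $\tilde h_j$ is $h_j$ multiplied on both sides by units of $H$ that depend only on the signs.

We have $S*F=H*F(b,c)$, and $\tau,\bar\tau$ freely generate a free submonoid of the free group $F(b,c)$. Delete the factors $\tilde h_j$ that equal $1$, and multiply out adjacent factors $\tau,\bar\tau$. The result is the normal form in $H*F(b,c)$. Each of its syllables from $F(b,c)$ factors uniquely into copies of $\tau$ and $\bar\tau$. So the normal form determines $r$, the signs and the $\tilde h_j$, and hence the $h_j$. ∎

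**Proposition 3.11.** *In either setting, if $M$ is $m$-grounded, then $M$ satisfies all quantifier-free induction axioms with $m$ induction variables and arbitrary steps.*

*Proof.* Suppose that $\varphi(X_1,\dots,X_m)$, with parameters from $M$, satisfies the premises for the steps $p_1,\dots,p_m$. By Lemma 2.3(1), we need only prove $\varphi(\vec U)$ for non-standard $U_1,\dots,U_m$.

Write $U_i=g_iy_i$, where $g_i$ is the leading factor of $U_i$. Choose $N$ such that $g_i=v_iq_N^{-1}$ with $v_i\in A^*$ for all $i$, and such that no letter of index at least $N$ occurs in any $y_i$ or in a parameter. Fix $k$ so large that all the numbers $n_i=N+kp_i-|v_i|$ are at least $N+2$. Put $n=\max_in_i$ and $w_i=a_{n_i}\cdots a_{n-1}$. Then
$$U_i{\uparrow}kp_i=q_{n_i}^{-1}y_i=w_i\,q_n^{-1}y_i. \tag{5}$$

Let $\psi(\vec Z)$ be $\varphi(w_1Z_1,\dots,w_mZ_m)$. Its equations between elements do not depend on $\vec Z$. Each of its list terms defines the same function on $M$ as an expression
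$$l_0\,Z_{i_1}^{\varepsilon_1}\,l_1\cdots Z_{i_r}^{\varepsilon_r}\,l_r\qquad(l_j\in M), \tag{6}$$
where all signs are $+$ in the plain setting. Let $D$ be the finite set of all coefficients $l_j$. They are products of parameters, of the words $w_i$, and possibly of reversals of these. So $a_N$ and $a_{N+1}$ do not occur in them.

*Claim.* Let $H$ and $t$ be as in Lemma 3.10, with $D\subseteq H$. Let $z_1,\dots,z_m\in M\cap H$ with all $tz_i\in M$. Then the truth value of $\psi(tz_1,\dots,tz_m)$ depends only on the $D$-equivalence class of $\vec z$, and not on $H$ or $t$.

Indeed, the value of (6) at $(tz_1,\dots,tz_m)$ is $h_0t^{\varepsilon_1}h_1\cdots t^{\varepsilon_r}h_r$ with $h_j=\lambda_jl_j\mu_j\in H$, where
$$\lambda_j=\begin{cases}z_{i_j}&\text{if }j\ge1\text{ and }\varepsilon_j=+,\\1&\text{otherwise,}\end{cases}\qquad \mu_j=\begin{cases}\bar z_{i_{j+1}}&\text{if }j<r\text{ and }\varepsilon_{j+1}=-,\\1&\text{otherwise.}\end{cases}$$
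By Lemma 3.10, two expressions (6) have the same value if and only if they have the same sequence of signs and their corresponding factors $h_j$ agree. When the signs agree, each of the latter conditions is an equation $l=l'$ between members of $D$, or an instance of (3) or (4) at $\vec z$. This proves the claim.

The claim applies to $\vec y$ with $b=a_N$, $c=a_{N+1}$ and
$$t=q_n^{-1}=(a_{N+2}\cdots a_{n-1})^{-1}(a_Na_{N+1})^{-1}q_N^{-1}.$$
Now let $\vec y\,'$ be a $D$-equivalent tuple with a standard entry. The claim also applies to $\vec y\,'$ with $t=b'c'$, where $b',c'$ are distinct letters that occur neither in $D$ nor in $\vec y\,'$. Using (5), we obtain
$$\varphi(U_1{\uparrow}kp_1,\dots,U_m{\uparrow}kp_m)\iff\varphi(w_1b'c'y_1',\dots,w_mb'c'y_m').$$
The tuple on the right has a standard entry. The two parts of Lemma 2.3 now give $\varphi(\vec U)$. ∎

*Proof of Theorem 3.2.* The first two assertions follow from Lemma 3.1. We construct the embeddings.

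In row I, embed $S$ into a monoid $S'$ as in Lemma 3.7. By Lemma 3.9(2) and Proposition 3.11, $M(S')$ is a model of $T_1+\mathrm{MIND}$.

In rows II and III, let $S'=S*S^{\mathrm{op}}$, with the involution that exchanges the two factors. Both factors are left cancellative and conical, so $S'$ is too. The left divisors of a non-empty normal form $x_1\cdots x_k$ are the elements $x_1\cdots x_{i-1}d$, where $d$ is a left divisor of $x_i$ in its factor. If $S$ is equidivisible, any two of these are comparable, so $S'$ is equidivisible. By Lemma 3.9(1) and Proposition 3.11, $M(S')$ satisfies $T_2+\mathrm{BIND}$ in row II and $T_2+\mathrm{MIND}$ in row III.

The last assertion follows from the completeness theorem, since universal sentences pass to submonoids. ∎

Unprovability results can now be read off from familiar monoids. One source is the positive cone $\{g\mid g\ge1\}$ of a group with a left-invariant total order. It is conical and cancellative, and any two of its elements are comparable under left divisibility. It therefore belongs to the class in row III.

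**Corollary 3.12.**

1. *$T_1+\mathrm{MIND}$ does not prove $YX=X\to Y=1$.*
2. *Malcev's condition*
$$X_1Y_1=X_2Y_2\ \wedge\ X_3Y_1=X_4Y_2\ \wedge\ X_1Y_3=X_2Y_4\ \to\ X_3Y_3=X_4Y_4$$
*is provable in $T_1+\mathrm{RC}+\mathrm{DIND}$, but neither in $T_1+\mathrm{MIND}$ nor in $T_2+\mathrm{BIND}$.*
3. *$T_2+\mathrm{MIND}$ does not prove $XX=YY\to X=Y$.*

*Proof.* (1) The ordinals below $\omega^2$ form a left cancellative conical monoid under addition, and $1+\omega=\omega$.

(2) By the editor axiom and symmetry, we may assume $X_2=X_1V$ and $Y_1=VY_2$. Cancellation gives $Y_3=VY_4$ and $X_4=X_3V$, whence the conclusion. On the other hand, Malcev [9] showed that the monoid presented by the three hypotheses is cancellative and violates the conclusion. It is conical because the relations preserve length.

(3) Consider the Klein bottle group, that is, $\mathbb Z^2$ with the product
$$(n,k)(n',k')=(n+n',\,(-1)^{n'}k+k').$$
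The pairs with $n>0$, or with $n=0$ and $k\ge0$, form a positive cone. In it, $(1,0)^2=(2,0)=(1,1)^2$. ∎

Part (1) confirms the conjecture on simultaneous induction in [5, Section 4]. Part (3) contrasts with the natural numbers, where quantifier-free double induction proves $x+x=y+y\to x=y$ [11].

The truth of concatenation sentences in finite lists is decidable by Makanin's algorithm [8]. Their provability is not.

**Corollary 3.13.** *Let $T$ be a theory that proves $T_1+\mathrm{IND}$ and whose axioms are provable in $T_2+\mathrm{MIND}$. Then it is undecidable whether $T$ proves a given concatenation sentence. This holds already for sentences $\forall\vec X\,(\Gamma\to u=v)$ with one fixed conjunction of equations $\Gamma$.*

*Proof.* Bludov and Glass [1] constructed a finitely presented orderable group $G$ with undecidable word problem. Fix a finite monoid presentation $\langle\Sigma\mid R\rangle$ of $G$. Regard the members of $\Sigma$ as list variables, and let $Z$ be a further variable. For $u,v\in\Sigma^*$, let $E(u,v)$ be the equation
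$$uZ^{|v|}=vZ^{|u|}.$$
Let $\Gamma$ be the conjunction of the equations $XZ=ZX$ for $X\in\Sigma$ and $E(u,v)$ for $(u,v)\in R$.

Given a solution of $\Gamma$ in a left cancellative monoid, the pairs $(u,v)$ satisfying $E(u,v)$ form a congruence on $\Sigma^*$. For transitivity, move a power of $Z$ to the left and cancel it. This congruence contains $R$. Hence $T\vdash\Gamma\to E(u,v)$ whenever $u=v$ in $G$.

Conversely, take the positive cone of the lexicographically ordered group $\mathbb Z\times G$. Assign $(1,1_G)$ to $Z$ and $(1,X)$ to $X\in\Sigma$. Then $\Gamma$ holds, and $E(u,v)$ holds only if $u=v$ in $G$. By row III, $T\nvdash\Gamma\to E(u,v)$ whenever $u\ne v$ in $G$. ∎

## 4 Step sizes and axiomatizability

In view of Theorem 3.2 and Shoenfield's theorem, one might expect that $\mathrm{IND}$ itself can be replaced by case analysis and some algebraic laws. In this section we show that it cannot. We work in $\mathcal L_1$ throughout.

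**Theorem 4.1.** *Let $T$ be $T_1$ or $T_1+\mathrm{RC}$.*

1. *Let $p\ge1$ and let $J$ be a set of positive integers. Then $T+\bigcup_{j\in J}\mathrm{IND}_j$ proves $\mathrm{IND}_p$ if and only if $p$ divides a member of $J$.*
2. *$\mathrm{CA}$ and the universal consequences of $T+\mathrm{BIND}$ together do not prove $\mathrm{IND}$. In particular, $T+\mathrm{IND}$ cannot be axiomatized by $\mathrm{CA}$ and universal sentences.*
3. *$T+\mathrm{IND}$ is not finitely axiomatizable.*

The separation of step sizes in [5] uses a predicate that fails at every $p$-th tail of an infinite list. We will show that a single equation with parameters can define an arbitrary set of tails.

**Definition 4.2.** Let $\alpha=(\alpha_k)_{k\in\mathbb N}$ be a sequence in $\{a_0,a_1,\dots\}$, and let $I\subseteq\mathbb N$. Take as letters $a_0,a_1,\dots$ and two new letters $b,c$. Take also *indexed symbols* $\mathsf x_k,\mathsf y_k,\mathsf z_k$ for $k\in\mathbb N$. The monoid $Q(\alpha,I)$ is generated by the letters and the indexed symbols, subject to the rules
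$$\alpha_k\,\mathsf s_{k+1}\to\mathsf s_k\qquad(\mathsf s\in\{\mathsf x,\mathsf y,\mathsf z\},\ k\in\mathbb N),$$
$$\mathsf y_h\,\mathsf x_k\,b\to\mathsf z_h\,\mathsf x_k\,c\qquad(h\in\mathbb N,\ k\in I).$$

Each rule decreases the length of a word plus its number of occurrences of $b$. The only overlaps are $\alpha_h\mathsf y_{h+1}\mathsf x_kb$, and both reductions lead to $\mathsf z_h\mathsf x_kc$. We therefore identify elements with irreducible words, and write $\mathrm{nf}(W)$ for the normal form of a word $W$. Below, "index" always refers to indexed symbols.

**Lemma 4.3.** *$Q(\alpha,I)$ is a cancellative list monoid. The formula*
$$\chi(X):\quad \mathsf y_0Xb\ne\mathsf z_0Xc$$
*fails exactly at the elements $\mathsf x_k$ with $k\in I$.*

*Proof.* Let $W$ be irreducible. Left multiplication by a generator prefixes it to $W$, with two exceptions:

* the letter $\alpha_k$ sends $\mathsf s_{k+1}W'$ to $\mathsf s_kW'$;
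* the symbol $\mathsf y_h$ sends $\mathsf x_kbW'$ to $\mathsf z_h\mathsf x_kcW'$ when $k\in I$.

The resulting words are irreducible, and for a fixed generator they determine $W$. This gives left cancellation. It also shows that a non-empty irreducible word lies in $aQ(\alpha,I)$ for exactly one letter $a$. This letter is its first symbol if that is a letter, and it is $\alpha_k$ if the first symbol is $\mathsf s_k$.

Right multiplication by a letter appends it, except that $b$ sends $W'\mathsf y_h\mathsf x_k$ to $W'\mathsf z_h\mathsf x_kc$ when $k\in I$. Right multiplication by $\mathsf s_k$ sends $W=W'\alpha_i\cdots\alpha_{k-1}$, with $i\le k$ minimal, to $W'\mathsf s_i$. Again the results are irreducible and determine $W$. This gives right cancellation.

Clearly $\chi(\mathsf x_k)$ fails for $k\in I$. Conversely, suppose that $\mathrm{nf}(\mathsf y_0Xb)$ equals the irreducible word $\mathsf z_0Xc$. Then $\mathrm{nf}(Xb)=\mathsf x_kbW'$ and $Xc=\mathsf x_kcW'$ for some $k\in I$. If $W'$ were non-empty, then $X$ would begin with $\mathsf x_kc$, and so would $\mathrm{nf}(Xb)$. Hence $W'$ is empty and $X=\mathsf x_k$. ∎

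Note that $\mathsf x_k$ is non-standard and that $\mathsf x_k{\uparrow}p=\mathsf x_{k+p}$.

**Lemma 4.4.** *For every quantifier-free formula $\varphi(X,\vec z)$ there is a number $e$ such that the following holds for all $\alpha$, $I$ and $j\ge1$. Suppose that, for every set $E$ of at most $e$ letters, each residue class modulo $j$ contains infinitely many $k\geq 1$ with*
$$k\notin I\quad\text{and}\quad\alpha_{k-1}\notin E. \tag{7}$$
*Then $Q(\alpha,I)$ satisfies the induction axiom for $\varphi$ with step $j$.*

*Proof.* Once the parameters are fixed, every list term of $\varphi$ can be written as
$$l_0Xl_1\cdots Xl_r$$
with irreducible words $l_i$. The total number of coefficients depends only on $\varphi$. Let $e$ be twice this number.

Fix parameters for which the premises of the axiom hold, and let $D$ be the set of coefficients. Call an element $V$ *generic* if the value of $l_0Vl_1\cdots Vl_r$, for $l_i\in D$, determines the sequence $(l_0,\dots,l_r)$. All generic elements give $\varphi$ the same truth value.

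Choose a letter $a\notin\{b,c\}$ that does not occur in $D$ and differs from $\alpha_k$ whenever a symbol of index $k+1$ occurs in $D$. The words $l_0al_1\cdots al_r$ are then irreducible, so $a$ is generic. By Lemma 2.3(1), $\varphi$ holds at $a$, and hence at every generic element. By Lemma 2.3, it now suffices to show that every non-standard $U$ has a generic tail $U{\uparrow}n$ with $j\mid n$.

Write the irreducible word $U$ as $w\,\mathsf s_hW$, where $w$ consists of letters. For $k\ge h$ we have
$$U{\uparrow}(|w|+k-h)=\mathsf s_kW.$$
Let $E$ be the set of letters that occur as the last symbol of $l$ or of $\mathrm{nf}(Wl)$ for some $l\in D$. Then $|E|\le e$. Choose $k\equiv h-|w|\pmod j$ that satisfies (7) and exceeds $h$ and all indices in $W$ and $D$. We show that $V=\mathsf s_kW$ is generic.

For $l\in D$, put $B_l=\mathrm{nf}(Vl)$. This word is either $\mathsf s_k\,\mathrm{nf}(Wl)$, or it is $\mathsf z_k\mathsf x_icW'$ where $\mathrm{nf}(Wl)=\mathsf x_ibW'$. Rewriting never increases an index. So $B_l$ begins with a symbol of index $k$ and contains no other such symbol. By the choice of $k$, neither $l$ nor $B_l$ ends in $\alpha_{k-1}$.

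It follows that $l_0B_{l_1}\cdots B_{l_r}$ is irreducible. Indeed, a left-hand side crossing a boundary between these blocks would contain a symbol of index $k$ after its first position. This would require a block ending in $\alpha_{k-1}$, or $k\in I$.

Cutting this word before each symbol of index $k$ recovers $r$, $l_0$ and the elements $Vl_i$. Left cancellation then recovers the $l_i$. ∎

*Proof of Theorem 4.1.* All structures $Q(\alpha,I)$ satisfy $T_1+\mathrm{RC}+\mathrm{CA}$, by Lemma 4.3.

(1) If $p\mid j$, then the premises of the axiom for $\varphi$ with step $p$ imply those with step $j$, by iterating the step. So $\mathrm{IND}_j$ implies $\mathrm{IND}_p$.

Now suppose that $p$ divides no member of $J$. Let $\alpha_k=a_k$ and $I=p\mathbb N$. For $j\in J$, at most one of $k$ and $k+j$ lies in $I$. Moreover, a finite set $E$ excludes only finitely many $k$ in (7). Thus $Q(\alpha,I)\models\mathrm{IND}_j$ by Lemma 4.4.

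The set $\{\mathsf x_k\mid k\in p\mathbb N\}$ of counterexamples to $\chi$ is non-empty, contains no standard element, and is closed under $X\mapsto X{\uparrow}p$. So the axiom for $\chi$ with step $p$ fails.

(2) Again let $\alpha_k=a_k$. As just seen, $\mathrm{IND}$ fails in $Q(\alpha,\mathbb N)$. For finite $I$, Lemma 4.4 gives $Q(\alpha,I)\models\mathrm{BIND}$.

Suppose that a universal sentence fails in $Q(\alpha,\mathbb N)$ at some tuple of letters and irreducible words. Reducing its terms to normal form uses finitely many rules, and these all belong to the system for some finite $I$. Words that are irreducible for $\mathbb N$ are irreducible for $I$. So the terms have the same normal forms in $Q(\alpha,I)$, and the sentence fails there too. Hence $Q(\alpha,\mathbb N)$ satisfies every universal consequence of $T+\mathrm{BIND}$.

(3) Suppose that $T+\mathrm{IND}$ is finitely axiomatizable. By compactness it is axiomatized by $T$ and finitely many axioms of $\mathrm{IND}$. Let $e$ bound the numbers that Lemma 4.4 assigns to their formulas. Put
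$$n=e+2,\qquad\alpha_k=a_{k\bmod n},\qquad I=n\mathbb N.$$
The non-zero residues of $k$ modulo $n$ give $e+1$ different letters $\alpha_{k-1}$. So Lemma 4.4 applies with $j=1$, and $Q(\alpha,I)$ satisfies the chosen axioms.

However, the formula
$$\bigwedge_{i<n}\chi(a_0\cdots a_{i-1}X)$$
fails exactly at the elements $\mathsf x_{k+i}$ with $k\in n\mathbb N$ and $i<n$, that is, at all $\mathsf x_k$ with $k\in\mathbb N$. This set does not contain $1$ and is closed under $X\mapsto X{\uparrow}1$. Hence $\mathrm{IND}$ fails in $Q(\alpha,I)$, a contradiction. ∎

## 5 Conclusion

For universal statements in the empty list and concatenation, quantifier-free induction amounts to a few laws of monoids. Larger steps never add to these laws. Further induction variables add nothing in $T_1$, and add the editor axiom once right cancellation is available. For a prover bounded by one of the theories of Theorem 3.2, any monoid of the corresponding class that violates such a goal certifies that the prover must fail. The schema as a whole is more complicated: by Theorem 4.1, it is neither finitely axiomatizable nor universal over case analysis.

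Two questions remain open. First, our characterization does not cover goals that mention $\mathit{cons}$. Such goals can force a list to begin periodically, as in $xX=X\,\mathit{cons}(x,\mathit{nil})$, and the non-standard elements of $M(S)$ never do. Second, it would be interesting to know whether some finite set of true universal lemmas makes quantifier-free induction complete for concatenation sentences.
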